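\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\bbT}{\mathbb{T}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\bbZ}{\mathbb{Z}}
\newcommand{\bbC}{\mathbb{C}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbD}{\mathbb{D}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cW}{\mathcal{W}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\vv}{\mathbf{v}}
\newcommand{\inte}{\operatorname{int}}
\newcommand{\dist}{\operatorname{dist}}

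\begin{document}
\title{Critical Exponent for the Stability Region of a Swing Equation\\ Forced by Many Frequencies}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines how the forcing that an undamped swing equation can withstand scales with the number $N$ of forcing frequencies.
The forcing is an additive sum of $N$ sinusoids of equal amplitude.
Their frequencies are drawn independently and uniformly from a band that covers the natural frequencies.
The $\ell^2$ norm of the amplitudes is $N^{-\gamma}$ with $\gamma>1/2$, so that the forcing is uniformly small.
The stability region is the set of states that remain bounded for every initial phase.
We prove that the critical exponent is $\gamma=3/2$.
For $\gamma>3/2$, the fraction of the potential well occupied by the stability region tends to one in probability as $N\to\infty$.
For $1/2<\gamma<3/2$, it tends to zero.
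This is the exponent predicted by the resonance-overlap criterion.
Stability follows from a KAM theorem for analytic forced twist systems with one degree of freedom.
It holds for most frequency vectors when a sum of $s$-th powers of the amplitudes is small for some $s<1/2$, and its constants do not depend on $N\le\infty$.
Instability follows from a deterministic theorem that produces trajectories crossing the separatrix and losing synchronism.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Chirikov's criterion of resonance overlap \cite{Chirikov} is a standard tool for predicting large-scale instability in plasmas, accelerators, and celestial mechanics.
For a nonlinear oscillator driven by sinusoids of amplitudes $c_j$, it assigns to each sinusoid a resonance of width proportional to $\sqrt{c_j}$.
It predicts that invariant barriers disappear when these widths together cover the range of natural frequencies.
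The criterion is heuristic.
It neglects the resonances of higher order, and it does not exhibit a trajectory.
Rigorous results include an example with two overlapping resonances \cite{FG} and a diffusion limit for particles in many waves as the overlap becomes infinite \cite{EP}.

The same issue arises for power grids.
Susuki and Mezi\'c \cite{SM} studied a quasiperiodically forced swing equation that models the coherent swing instability \cite{SMH}.
They proposed to take as its \emph{stability region} the intersection, over all initial phases, of the slices of its bounded invariant sets.
In one computation \cite[Figure~3]{SM} they held $(\sum c_j^2)^{1/2}$ fixed and raised the number of frequencies from one to six.
The concentric invariant rings began to scatter, which they tentatively attributed to resonance.
This raises a quantitative question: how small must the forcing be, as a function of the number $N$ of frequencies, for the stability region to survive?

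Our purpose is to answer this question, at the level of exponents, for the undamped swing equation with additive forcing.
For equal amplitudes and typical frequencies in a band covering the natural frequencies, the critical size is
\[
\Bigl(\sum_{j=1}^N c_j^2\Bigr)^{1/2}=N^{-3/2+o(1)}.
\]
Below it, the stability region fills the potential well as $N\to\infty$.
Above it, as long as the peak value of the forcing stays small, the stability region misses every fixed compact subset of the open well that excludes the operating point (Theorem~\ref{thm:main}).
The critical size corresponds to $\sum\sqrt{c_j}=N^{o(1)}$, so the overlap criterion gives the correct exponent.

The proof has two independent parts.
First, we prove a KAM theorem for forced twist systems with one degree of freedom (Theorem~\ref{thm:kam}).
For most frequency vectors, it needs only that $\sum|c_j|^s$ be small for some $s<1/2$.
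Earlier KAM theorems for many frequencies include Wayne's for short-range chains \cite{Wayne}, whose threshold is a large negative power of $N$.
Others treat infinitely many frequencies under assumptions of spatial structure \cite{Poschel,HL}.
For autonomous systems, where the frequencies are affected by the coupling, full-dimensional tori have been built with decay rates $\ee^{-aj}$ \cite{DFP}, $\ee^{-\sqrt j}$ \cite{Bourgain}, and $\ee^{-\log^\sigma j}$, $\sigma>2$ \cite{CDZZ}.
In the forced setting, our theorem allows $c_j\sim j^{-a}$ for every $a>2$, and the bound $1/2$ on $s$ cannot be raised.
The new point is that the Diophantine condition is replaced by an increasing sequence of convolution weights adapted to the frequency vector.
The iteration step is Kolmogorov's \cite{Kolmogorov}.
Resonant terms are postponed to later scales, as in renormalization schemes \cite{Koch}, and the use of fractional moments is borrowed from localization theory \cite{AM}.

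Second, we prove that overlap causes loss of synchronism (Theorem~\ref{thm:escape}).
At a suitable phase the sinusoids add up to one pulse between two long quiet intervals, and every trajectory returns near this phase infinitely often.
An area that never decreases carries the gain from one return to the next.
The area argument descends from Birkhoff's theorem on invariant curves \cite{Birkhoff}, and the discontinuous graphs we use resemble Bernard's pseudographs \cite{Bernard}.
Twist relative to a foliation is familiar in converse KAM theory \cite{DM}.
Energy gain alternating with shear is used in \cite{LY,Lai} to produce escape under specially constructed periodic coefficients.

Section~\ref{sec:setup} fixes the model and the definitions.
Sections~\ref{sec:kam} and \ref{sec:escape} contain the two parts of the proof, and Section~\ref{sec:critical} combines them.
Examples are given in Section~\ref{sec:examples}, and Section~\ref{sec:conclusions} lists what remains open.
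Three lemmas are proved in the appendices.

\section{Set-Up and Definitions}
\label{sec:setup}

\subsection{Quasiperiodically Forced Swing Equation}

Fix $0<p<b$ and let $\bbT=\bbR/2\pi\bbZ$.
For the state $z=(\delta,\omega)\in\bbR^2$ we consider
\begin{equation}
\frac{d\delta}{dt}=\omega,\qquad
\frac{d\omega}{dt}=p-b\sin\delta+\xi_\theta(t),\qquad
\xi_\theta(t)=\sum_{j=1}^Nc_j\cos(\Omega_jt+\theta_j).
\label{eq:swing}
\end{equation}
Here $\delta$ is the rotor angle, $\omega$ the deviation of rotor speed, and $\theta\in\bbT^N$ the initial phase.
The energy
\[
E=\tfrac12\omega^2+V(\delta),\qquad V(\delta)=-p\delta-b\cos\delta,
\]
satisfies $dE/dt=\xi_\theta\,\omega$.

Let $\vv$ be the unforced vector field and $\Phi^t$ its flow.
The operating point is $z_s=(\delta_s,0)$ with $\delta_s=\arcsin(p/b)$, and the saddle is $z_u=(\delta_u,0)$ with $\delta_u=\pi-\delta_s$.
Their energies are $E_s<E_u$.
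The homoclinic loop of $z_u$ bounds a compact region $\cW$, the \emph{well}.
An unforced trajectory with $\omega$ bounded for all $t\in\bbR$ lies in $\cW$ or in one of its translates by $2\pi\bbZ\times\{0\}$.

For $E_s<e\le E_u$, put $D(e)=\{z\in\cW:E(z)\le e\}$ and $\Gamma_e=\partial D(e)$.
For $e<E_u$, the curve $\Gamma_e$ is a periodic orbit, and we denote its period by $T(e)$.
Schaaf's criterion \cite{Schaaf} states that $T'>0$ throughout a well with a nondegenerate minimum if, in the well,
\[
V''>0\ \Rightarrow\ 5(V''')^2-3V''V''''>0,\qquad
V''=0\ \Rightarrow\ V'V'''<0.
\]
Here the first expression is $b^2(5\sin^2\delta+3\cos^2\delta)$.
The second condition concerns only $\delta=\pm\pi/2$, where $V'V'''=-b(b\mp p)$.
Thus $T'>0$, and the natural frequencies $2\pi/T(e)$ fill the interval $(0,\rho_0)$ with $\rho_0=(b^2-p^2)^{1/4}$.

\subsection{Stability Region}

The following definition makes precise the notion proposed in \cite{SM}.

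\begin{definition}
The \emph{stability region} $\cS$ is the set of initial states whose trajectory under \eqref{eq:swing} satisfies $\sup_{t\ge0}|\omega(t)|<\infty$ for every $\theta\in\bbT^N$.
A trajectory \emph{escapes}, or loses synchronism, if $\omega(t)\to+\infty$ as $t\to+\infty$.
\end{definition}

\subsection{Frequency Vectors}

Fix $W\ge\rho_0$.
All forcing frequencies lie in $[0,W]$, and $\bbP$ is the product of the uniform probability measures on $[0,W]^N$.
We call $\Omega$ \emph{$\ell$-dense} if every open subinterval of $[0,W]$ of length $\ell$ contains some $\Omega_j$.
The area of a planar set $A$ is written $|A|$.
The letter $C$ denotes constants that may change from line to line and never depend on $N$.

\section{Invariant Tori Uniformly in the Number of Frequencies}
\label{sec:kam}

In this section $N$ may be infinite.
Let $\Lambda$ be the set of finitely supported vectors in $\bbZ^N$, with $|k|=\sum|k_j|$.
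Let $\bbD(r)=\{|I|<r,\ |\mathrm{Im}\,\varphi|<r\}$, where $\varphi\in\bbC/2\pi\bbZ$.
We consider a real Hamiltonian
\begin{equation}
H=h(I)+f(I,\varphi,\theta+\Omega t),\qquad
f(I,\varphi,\theta)=\sum_{k\in\Lambda}f_k(I,\varphi)\,\ee^{\ii k\cdot\theta}.
\label{eq:H}
\end{equation}
The functions $h$ and $f_k$ are bounded and holomorphic on $\bbD(r)$ for some $r\le1$, and
\[
\rho:=h'(0)>0,\qquad h''(0)\ne0.
\]
With $|f_k|$ the supremum on $\bbD(r)$, set
\[
[f]_s=\sum_{k\in\Lambda}\ee^{|k|}\,|f_k|^s,\qquad
d(k)=\dist(k\cdot\Omega,\rho\bbZ).
\]
An \emph{invariant torus} is a continuous map $Z:\bbT\times\bbT^N\to(-r,r)\times\bbT$, analytic in its first argument, such that $t\mapsto Z(\phi+\rho t,\theta+\Omega t)$ is a trajectory of \eqref{eq:H} for all $\phi$ and $\theta$.
Its \emph{deviation} is the supremum over $\theta$ of the $C^1$ distance between $Z(\cdot,\theta)$ and $\phi\mapsto(0,\phi)$.

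Fix $s\in(0,1/2)$, and choose $\kappa\in(0,1/4)$ so small that
\begin{equation}
s(2+4\kappa)\le1-4\kappa.
\label{eq:kappa}
\end{equation}
Given $\eta_0\in(0,1)$, define scales and gains by
\[
\eta_{m+1}=\eta_m^{1+\kappa},\qquad \lambda_m=(\eta_m/\eta_{m+1})^{2+4\kappa}.
\]
The next definition takes the place of a Diophantine condition.

\begin{definition}
A \emph{ladder} for $\Omega$ is a sequence of even functions $\mu_0\le\mu_1\le\cdots$ from $\Lambda$ to $[0,\infty)$ such that, for every $m$,
\begin{itemize}
\item[(L1)] $\mu_m(0)\ge1$, \ $\sum_k\mu_m(k)\le2$, \ and \ $\mu_m*\mu_m\le16\mu_m$;
\item[(L2)] $\mu_{m+1}(k)\ge\lambda_m\mu_m(k)$ whenever $k\ne0$ and $d(k)\le\eta_m$.
\end{itemize}
The ladder \emph{dominates} $f$ if $|f_k|\le\eta_0^3\mu_0(k)$ for all $k$.
\end{definition}

At scale $\eta$, the size of a perturbation has to be measured in units of $\eta^2$.
Condition (L2) pays for the change of units, but only for the modes that cannot yet be eliminated.

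\begin{lemma}
\label{lem:kam}
Suppose that $\eta_0$ is small enough in terms of $h$, $r$, and $\kappa$.
If some ladder for $\Omega$ dominates $f$, then \eqref{eq:H} has an invariant torus with deviation at most $\eta_0^\kappa$.
\end{lemma}
\begin{proof}
The iteration is carried out in Appendix~\ref{app:kam}.
\end{proof}

A mode that is resonant at scale $\eta_m$ remains so at the next scale with probability about $\eta_{m+1}/\eta_m$.
Its weight grows by about the inverse square of this ratio.
The $s$-th power of its weight therefore decreases on average when $s<1/2$.
The next lemma turns this observation into a proof.

\begin{lemma}
\label{lem:ladder}
Suppose that $\eta_0$ is small enough in terms of $s,\kappa,\rho,W$, and that $[f]_s\le\eta_0^3$.
Then, with probability at least $1-2\eta_0^{\kappa^2}$, some ladder for $\Omega$ dominates $f$.
\end{lemma}

\begin{proof}
\emph{Resonant sets.}
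Put $K_m=\log^2\eta_m$ and $\sigma_m=(1+\kappa)^{-m}$.
Divide $[0,W]$ dyadically into equal cells whose length lies in $(\eta_m/(2K_m),\eta_m/K_m]$.
Let $\Omega^{(m)}$ be the vector of left endpoints of the cells containing the $\Omega_j$, and let $\cF_m$ be the $\sigma$-algebra it generates.
These $\sigma$-algebras increase with $m$.
Define the $\cF_m$-measurable set
\[
\cR_m=\{k\ne0:\ |k|>K_m\ \text{ or }\ \dist(k\cdot\Omega^{(m)},\rho\bbZ)\le2\eta_m\}.
\]
For $0<|k|\le K_m$ we have $|k\cdot(\Omega-\Omega^{(m)})|\le\eta_m$, and hence
\[
d(k)\le\eta_m\ \Rightarrow\ k\in\cR_m\ \Rightarrow\ d(k)\le3\eta_m.
\]
Since $3\eta_{m+1}\le\eta_m$, it follows that $\cR_{m+1}\subset\cR_m$.

We claim that, for every $k\ne0$,
\begin{equation}
\ee^{\sigma_{m+1}|k|}\,\bbP(k\in\cR_{m+1}\mid\cF_m)\le CK_m\eta_m^\kappa\,\ee^{\sigma_m|k|}.
\label{eq:survive}
\end{equation}
For $|k|>K_{m+1}$ this holds because
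\[
(\sigma_m-\sigma_{m+1})K_{m+1}=\kappa|\log\eta_{m+1}|\,|\log\eta_0|\ge\kappa|\log\eta_m|.
\]
For $|k|\le K_{m+1}$, choose $j$ with $k_j\ne0$ and condition also on the other frequencies.
Then $k\cdot\Omega$ is uniformly distributed on an interval of length at least $\eta_m/(2K_m)$.
The probability that $d(k)\le3\eta_{m+1}$ is thus at most $6\eta_{m+1}(1/\rho+4K_m/\eta_m)$, which proves \eqref{eq:survive}.

\emph{Weights.}
For $\beta:\Lambda\to[0,\infty]$ put
\[
G(\beta)=\sum_{n\ge0}(n+1)^{-2}\beta^{*n},
\]
where $\beta^{*0}$ is the indicator of $\{0\}$.
Since $\sum_{i+j=n}(i+1)^{-2}(j+1)^{-2}\le16(n+1)^{-2}$, we have $G(\beta)*G(\beta)\le16\,G(\beta)$.
Define
\[
\beta_0(k)=4\eta_0^{-3}|f_k|,\qquad
\mu_m=G(\beta_m),\qquad
\beta_{m+1}=\beta_m+4\lambda_m\mu_m\mathbf 1_{\cR_m}.
\]
The weights $\mu_m$ are even and increasing, and $\mu_{m+1}$ is $\cF_m$-measurable.
Because $G(\beta)\ge\beta/4$, they satisfy (L2) and dominate $f$.
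Only the bound on their total mass remains to be proved.

\emph{Fractional moments.}
The functional
\[
\cN_m(\beta)=\sum_k\beta(k)^s\,\ee^{\sigma_m|k|}
\]
is subadditive, submultiplicative under convolution, and nonincreasing in $m$.
Let $S_m=\cN_m(\mu_m\mathbf 1_{\cR_m})$, and let $\cG_m\in\cF_m$ be the event that $S_i\le\eta_i^{2\kappa}$ for all $i\le m$.
We have $\cN_0(\beta_0)\le2\eta_0^{3/2}$.
As $0\notin\cR_0$, this gives $S_0\le4\eta_0^{3/2}$, so $\cG_0$ always holds.
By \eqref{eq:kappa}, $\lambda_m^s\le\eta_m^{-\kappa+4\kappa^2}$.
Hence, on $\cG_m$,
\begin{equation}
\cN_m(\beta_{m+1})\le\cN_0(\beta_0)+\sum_{i\le m}2\lambda_i^sS_i
\le2\eta_0^{3/2}+2\sum_{i\ge0}\eta_i^\kappa\le\tfrac12.
\label{eq:half}
\end{equation}
Expanding the difference of convolution powers gives
\[
\mu_{m+1}\le\mu_m+\mu_m',\qquad
\mu_m':=(4\lambda_m\mu_m\mathbf 1_{\cR_m})*\sum_{n\ge0}\beta_{m+1}^{*n}.
\]
By \eqref{eq:half}, $\cN_m(\mu_m')\le4\lambda_m^sS_m$ on $\cG_m$.
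Since $\cR_{m+1}\subset\cR_m$, the weight $\mu_{m+1}$ is bounded on $\cR_{m+1}$ by the $\cF_m$-measurable function $\mu_m\mathbf 1_{\cR_m}+\mu_m'$.
Summing \eqref{eq:survive} over $k$, we obtain on $\cG_m$
\[
\mathbb E(S_{m+1}\mid\cF_m)\le CK_m\eta_m^\kappa\lambda_m^sS_m
\le CK_m\eta_m^{2\kappa+4\kappa^2}
=CK_m\eta_m^{2\kappa^2}\,\eta_{m+1}^{2\kappa}.
\]
Markov's inequality gives $\bbP(\cG_m\setminus\cG_{m+1})\le\eta_m^{\kappa^2}$ for small $\eta_0$.
Thus all the events $\cG_m$ hold with probability at least $1-2\eta_0^{\kappa^2}$.
In that case \eqref{eq:half} implies $\sum_k\beta_m(k)\le1/2$, and so $\sum_k\mu_m(k)\le2$, for every $m$.
\end{proof}

\begin{theorem}
\label{thm:kam}
Let $0<s<1/2$.
There are $\epsilon_*,a>0$, depending only on $s,h,r,W$, with the following property for every $N\le\infty$.
If $0<\epsilon\le\epsilon_*$ and $[f]_s\le\epsilon$, then for all $\Omega$ outside a set of measure at most $\epsilon^a$, the system \eqref{eq:H} has an invariant torus with deviation at most $\epsilon^a$.
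\end{theorem}
\begin{proof}
Apply Lemmas~\ref{lem:kam} and \ref{lem:ladder} with $\eta_0=\epsilon^{1/3}$, and take $a=\kappa^2/4$.
\end{proof}

\begin{corollary}
\label{cor:stable}
Let $0<s<1/2$, let $\varrho>0$, and let $\cC\subset\inte\cW$ be compact.
There is $\epsilon>0$, independent of $N\le\infty$, such that $\sum_j|c_j|^s\le\epsilon$ implies $\cC\subset\cS$ for all $\Omega$ outside a set of measure at most $\varrho$.
\end{corollary}
\begin{proof}
Choose $e<E_u$ with $\cC\subset\inte D(e)$, and take analytic action-angle variables with $\Gamma_e=\{I=0\}$.
The Hamiltonian $E-\delta\,\xi_\theta$ has the form \eqref{eq:H} with $[f]_s\le C\sum|c_j|^s$.
We have $h''(0)\ne0$ because $T'(e)>0$.
Theorem~\ref{thm:kam} provides Jordan curves $Z(\bbT,\theta)$ close to $\Gamma_e$, all of which enclose $\cC$.
The forced flow maps these curves to one another, and hence also their interiors.
\end{proof}

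\section{Loss of Synchronism under Resonance Overlap}
\label{sec:escape}

In this section $N$ is finite.
Fix a compact set $\cC\subset\inte\cW\setminus\{z_s\}$ and energies
\[
E_s<E_0<E_1<E_2<E_3<\min_{\cC}E.
\]
Action-angle variables break down at the homoclinic loop, so we first introduce coordinates whose twist extends across it.

\begin{lemma}
\label{lem:twist}
In any neighborhood of $\cW$ there is a closed annulus $\cA$ with smooth coordinates $(x,y)\in\bbT\times[0,1]$ and the following properties.
\begin{itemize}
\item[(i)] The inner boundary $\{y=0\}$ is $\Gamma_{E_0}$, and $D(E_0)\cup\cA$ is a neighborhood of $\cW$.
Each \emph{leaf} $\{x=\mathrm{const}\}$ meets $\cW$ in an initial segment, along which $E$ increases strictly from $E_0$ to $E_u$.
\item[(ii)] For the unforced flow, $\dot x<0$ on the periodic orbits in $\cA$, and $\partial_y\dot x>0$ on all of $\cA$.
\end{itemize}
Moreover, $\inf_{[E_0,E_u)}T'>0$.
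\end{lemma}
\begin{proof}
The construction is given in Appendix~\ref{app:twist}.
\end{proof}

Choose $y_+<1$ so that $\cU=D(E_0)\cup\{y\le y_+\}$ is still a neighborhood of $\cW$.
We take $\cU$ so close to $\cW$ that its $2\pi$-translates are disjoint and $E<E_u+p$ on $\cU$.
Put $\cA'=\cU\setminus\inte D(E_1)$.

\begin{lemma}
\label{lem:confine}
If $\sup_t|\xi_\theta(t)|$ is small enough, every trajectory that starts in $\cW$ either escapes or remains in $\cU$ forever.
\end{lemma}
\begin{proof}
Assume $|\xi_\theta|\le p/2$.
The function $\tilde E=\omega^2/2-b\cos\delta$ has derivative $(p+\xi_\theta)\omega$.
If $\tilde E>b$ and $\omega>0$ at some time, then $\omega\ge(2\tilde E-2b)^{1/2}$ from then on, and the trajectory escapes.
Along any other trajectory $\tilde E$ decreases whenever it exceeds $b$.
Therefore $|\omega|\le C$ along the non-escaping trajectories that start in $\cW$.

Suppose that such trajectories reach $\partial\cU$ at times $t_n$, under forcings that tend to zero uniformly.
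Since $\cW$ is invariant under $\Phi^t$, we have $t_n\to\infty$.
Shift time by $t_n$ and pass to a limit.
This gives an unforced trajectory through $\partial\cU$ with $\omega$ bounded on $\bbR$.
That is impossible, because $\partial\cU$ misses $\cW$ and its translates.
\end{proof}

\begin{definition}
A \emph{front} is a left-continuous, upper semicontinuous function $u:\bbT\to[0,1]$, so that its jumps can only be downward.
Its graph is regarded as a subset of $\cA$.
Its \emph{body} is the compact set $\Sigma(u)=D(E_0)\cup\{y\le u(x)\}$.
\end{definition}

The image of a graph may fold.
The next lemma fills in the folds while keeping the top of the body on true trajectories.

\begin{lemma}
\label{lem:front}
There is $\Delta>0$ such that the following holds when $\sup_t|\xi_\theta(t)|$ is small enough.
Let $F$ be the map defined by \eqref{eq:swing} from any time $t$ to $t+\Delta$, and let $u$ be a front with graph in $\cA'$.
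Then there is a front $u^+$ with
\[
\operatorname{graph}u^+\subset F(\operatorname{graph}u),\qquad
F(\Sigma(u))\subset\Sigma(u^+).
\]
\end{lemma}
\begin{proof}
Choose a band $\cA''=\{y_1\le y\le y_2\}\subset\inte\cA$ that contains $\cA'$ in its interior.
Let $F_1$ and $F_1^-$ be the lifted $x$-components of $F$ and $F^{-1}$.
For small forcing, $\partial_y\dot x$ has a positive lower bound on $\cA$.
For small $\Delta$, the variational equation then gives $\partial_yF_1>0>\partial_yF_1^-$ on $\cA''$.

The function $P(x)=F_1(x,u(x))$ is left-continuous and upper semicontinuous, and $P(x)-x$ is periodic and bounded.
Hence
\[
g(x')=\min\{x:P(x)\ge x'\}
\]
exists, and left-continuity gives $P(g(x'))=x'$.
The function $g$ is nondecreasing, and it is left-continuous because $P$ is upper semicontinuous.
Define $u^+$ by
\[
(x',u^+(x'))=F\bigl(g(x'),u(g(x'))\bigr).
\]
The first inclusion is then clear, and $F_1^-(x',u^+(x'))=g(x')$.
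As $F_1^-$ is continuous and strictly decreasing in $y$, the function $u^+$ is left-continuous and its limits from the right do not exceed its values.
So $u^+$ is a front.

Suppose that $z\in\Sigma(u)$ and $F(z)\notin\Sigma(u^+)$.
Since $F$ is close to the identity, both $z=(x,y)$ and $F(z)=(x',y')$ lie in $\cA''$, and $y'>u^+(x')$.
Then $x=F_1^-(x',y')<g(x')$.
But $P(x)\ge F_1(x,y)=x'$, which contradicts the definition of $g$.
\end{proof}

Next we construct the pulse.
Fix a smooth function $\chi:\bbR\to[0,1]$ that is positive on $(0,W)$ and zero elsewhere.
Define a Schwartz function $\psi$ and its Melnikov integral $M$ by
\[
\psi(t)=\int\chi(\sigma)\cos(\sigma t)\,d\sigma,\qquad
M(z)=\int_{\bbR}\psi(t)\,\omega(\Phi^tz)\,dt\quad(z\in\cW).
\]

\begin{lemma}
\label{lem:melnikov}
There is $m_0>0$ such that $\max_{\Gamma_e}M\ge m_0$ for all $e\in[E_0,E_u]$.
\end{lemma}
\begin{proof}
The function $t\mapsto M(\Phi^tz)$ is obtained from $t\mapsto\omega(\Phi^tz)$ by the Fourier multiplier $\pi\chi(|\sigma|)$, which vanishes at $\sigma=0$.
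It therefore has mean zero on a periodic orbit and integral zero on the homoclinic orbit.

It does not vanish identically in either case.
On a periodic orbit, measure time from the left turning point.
Then $\omega(t)\sin(2\pi t/T)\ge0$, so the first harmonic of $\omega$ is nonzero, and $\chi(2\pi/T)>0$.
On the homoclinic orbit, $\omega$ decays exponentially, so its Fourier transform is analytic and cannot vanish on $(0,W)$.

Thus $\max_{\Gamma_e}M>0$ for each $e$.
By dominated convergence $M$ is continuous on $\cW$, so this maximum is lower semicontinuous in $e$.
\end{proof}

\begin{lemma}
\label{lem:pulse}
Let $0<\nu<1$ and $R\ge1$, and let $\ell$ be small enough in terms of $\nu$ and $R$.
Put
\[
\varepsilon=\ell^{1-\nu/2},\qquad \tau=\ell^{-1+\nu/4}.
\]
Suppose that $\Omega$ is $\ell$-dense and that all amplitudes equal $c$, with $\ell^{2-\nu}\le c\le1/N$.
Then there is $\theta^*\in\bbT^N$ such that
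\[
|\xi_{\theta^*}(t)-\varepsilon\psi(t)|\le\ell^R\qquad\text{for }|t|\le\tau.
\]
\end{lemma}
\begin{proof}
The phases are chosen in Appendix~\ref{app:pulse}.
\end{proof}

Note that $\varepsilon\tau=\ell^{-\nu/4}$ is large.
This is how overlap enters: the quiet time is long enough for the twist to wind an energy difference of order $\varepsilon$ around the well.

\begin{theorem}
\label{thm:escape}
Let $\cC\subset\inte\cW\setminus\{z_s\}$ be compact and let $0<\nu<1$.
There are $\alpha,\ell_0>0$, independent of $N$, with the following property.
Suppose that $\Omega\in[0,W]^N$ is rationally independent and $\ell$-dense with $\ell\le\ell_0$, and that all amplitudes equal $c$, where
\[
\ell^{2-\nu}\le c\le\alpha/N.
\]
\begin{itemize}
\item[(a)] For every initial phase, every curve $\Gamma_e$ that meets $\cC$ contains an initial state whose trajectory escapes.
\item[(b)] For every initial state in $\cC$, there is an initial phase for which its trajectory escapes.
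In particular, $\cC\cap\cS=\emptyset$.
\end{itemize}
\end{theorem}

\begin{proof}
We first prove the following statement, which contains (a).
\begin{quote}
$(*)$\quad For any initial phase $\theta$ and any front $u_0$ with graph in $\cW\setminus\inte D(E_3)$, some trajectory that starts on this graph escapes.
\end{quote}
Suppose that none escapes.
Since $|\xi_\theta|\le cN\le\alpha$, Lemma~\ref{lem:confine} shows that they all remain in $\cU$.

\emph{Step 1: the fronts exist for all time.}
Because $T(E_2)<T(E_3)$, there is an integer $n_0$ with the following property.
The segment of any leaf between $\Gamma_{E_2}$ and $\Gamma_{E_3}$ is mapped by $\Phi^{n_0\Delta}$ to an arc whose endpoints differ by more than $4\pi$ in the lifted coordinate $x$.
Choose $\alpha$ so small that the forced image of such a segment, over any interval of length $n_0\Delta$, meets every leaf and lies in $\cW\setminus D(E_1)$.
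Require also that the forced image of $D(E_3)$ contain $D(E_1)$ over all intervals of length at most $n_0\Delta$.

Suppose that the fronts $u_0,\dots,u_n$ have graphs in $\cA'$.
Let $u_{n+1}=u_n^+$ be given by Lemma~\ref{lem:front} on $[n\Delta,(n+1)\Delta]$, and write $\Sigma_i=\Sigma(u_i)$.
The forced flow preserves area, so $|\Sigma_i|$ is nondecreasing.
Define the nondecreasing sequence $e_i\in[E_3,E_u]$ by
\[
|D(e_i)|=\min\{|\Sigma_i|,|\cW|\}.
\]
Then
\begin{equation}
\Sigma_i\ \text{contains some leaf up to }\Gamma_{e_i}.
\label{eq:leaf}
\end{equation}
Otherwise $\Sigma_i$ would be a compact subset of $\inte D(e_i)$, and its area would be too small.

The graph of $u_{n+1}$ lies on trajectories from the graph of $u_0$, and hence in $\cU$.
Also $\Sigma_{n+1}\supset D(E_1)$.
For $n+1\le n_0$ this follows from $\Sigma_0\supset D(E_3)$.
For $n+1>n_0$, apply \eqref{eq:leaf} with $i=n+1-n_0$: it shows that $\Sigma_{n+1}$ contains an arc that meets every leaf outside $D(E_1)$.
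So the graph of $u_{n+1}$ lies in $\cA'$, and the construction continues indefinitely.

A trajectory that lies in $\Sigma_n$ at time $n\Delta$ lies in $\Sigma_{n'}\subset\cU$ at every later time $n'\Delta$.
Since $\Delta$ is small, it stays within distance $1$ of $\cU$.
Let $\bar\omega$ bound $|\omega|$ on this neighborhood.

\emph{Step 2: quiet intervals.}
Put $\zeta=m_0\varepsilon/20$, so that $\zeta\ge\ell$ for small $\ell$.
Call $[n\Delta,n'\Delta]$ \emph{quiet} if its length is between $\tau/3$ and $\tau$ and $|\xi_\theta|\le3\ell^R$ on it.
We claim that, for a sufficiently large fixed $R\ge3$ and small $\ell$, every quiet interval has two properties:
\begin{itemize}
\item[(Q1)] if $\Sigma_n$ contains a leaf up to $\Gamma_e$, with $e\in[E_3,E_u]$, then $\Sigma_{n'}\supset D(e-3\zeta)$;
\item[(Q2)] $E<E_u+\zeta$ on $\Sigma_n$.
\end{itemize}
The constants $C$ in this step do not depend on $R$.

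For (Q1), follow the segment of the leaf between $\Gamma_{e-2\zeta}$ and $\Gamma_{e-\zeta}$.
Energies change by at most $3\bar\omega\tau\ell^R<\zeta/2$.
So the segment stays outside $D(e-3\zeta)$ and inside $D(E_u-\zeta/2)$.
In this region $T\le C|\log\ell|$, and Gronwall's inequality bounds $D\Phi^t$ by $\ell^{-C}$ over one period.
The monodromy matrix has determinant one and fixes $\vv$, so it is unipotent and its powers grow at most linearly.
Hence $\|D\Phi^t\|\le\ell^{-C}$ for $0\le t\le\tau$.
By the nonlinear variation of constants formula, forced and unforced trajectories stay within $\ell^{R-C}$ of each other during the interval.

On $\Gamma_{e'}$, the coordinate $x$ decreases by $2\pi t/T(e')+O(1)$ in time $t$.
Using $\inf T'>0$, we see that the endpoints of the image of the segment differ in $x$ by at least
\[
\frac{2\pi\tau}{3}\Bigl(\frac1{T(e-2\zeta)}-\frac1{T(e-\zeta)}\Bigr)-C
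\ \ge\ \frac{\tau\zeta}{C\log^2\ell}-C\ >\ 2\pi.
\]
The image therefore meets every leaf, which proves (Q1).

For (Q2), consider an unforced trajectory that starts in $\cU$ with $E\ge E_u+\zeta$.
It turns at most once and then moves to the right forever.
It passes $z_u$ at most twice, with $\omega^2\ge2\zeta+(\delta-\delta_u)^2/C$ near $z_u$.
It stays away from the other equilibria, because $E<E_u+p$.
It thus reaches distance $2$ from $\cU$ within time $C|\log\ell|$.
By Gronwall's inequality, the forced trajectory is then within $\ell^{R-C}$ of it.
By the end of Step~1, the starting point cannot lie in $\Sigma_n$.

\emph{Step 3: each pulse increases $e_n$.}
Fix $L$ with $\bar\omega\int_{|t|>L}|\psi|\le m_0/40$.
By rational independence, $\theta+\Omega t$ comes arbitrarily close to $\theta^*$ at arbitrarily large times.
So there are arbitrarily large $t_*$ with
\[
|\xi_\theta(t_*+t)-\varepsilon\psi(t)|\le2\ell^R\qquad(|t|\le\tau).
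\]
Since $\psi$ decays faster than any power, there are quiet intervals
\[
[n_1\Delta,n_2\Delta]\subset[t_*-\tau,t_*-\tau/2],\qquad
[n_3\Delta,n_4\Delta]\subset[t_*+\tau/2,t_*+\tau].
\]
On each of $[n_2\Delta,t_*-L]$ and $[t_*+L,n_3\Delta]$, the energy of a trajectory with $|\omega|\le\bar\omega$ changes by less than $\zeta$.

Put $e=e_{n_1}$.
By \eqref{eq:leaf} and (Q1), $\Sigma_{n_2}\supset D(e-3\zeta)$.
Choose $z\in\Gamma_{e-4\zeta}$ with $M(z)\ge m_0$, and consider the forced trajectory that passes through $\Phi^{-L}z$ at time $t_*-L$.
Followed backward, it lies in $D(e-3\zeta)\subset\Sigma_{n_2}$ at time $n_2\Delta$.
During $[t_*-L,t_*+L]$ it stays within $O(\varepsilon)$ of $\Phi^{t-t_*}z$, so its energy increases by
\[
\varepsilon\int_{-L}^L\psi(t)\,\omega(\Phi^tz)\,dt+O(\varepsilon^2)\ \ge\ 19\zeta.
\]
At time $n_3\Delta$ it is therefore a point of $\Sigma_{n_3}$ with energy at least $e+14\zeta$.
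By (Q2), $e+13\zeta<E_u$.
The body $\Sigma_{n_3}$ contains the leaf through this point up to $\Gamma_{e+13\zeta}$, and (Q1) gives
\[
e_{n_4}\ge e_{n_1}+10\zeta.
\]
This happens on infinitely many disjoint time intervals, which contradicts $e_n\le E_u$.
Thus $(*)$ holds.

\emph{Step 4: a single initial state.}
Let $z\in\cC$ and $T=T(E(z))$.
The function
\[
t_0\mapsto\int_0^T\psi(t+t_0)\,\omega(\Phi^tz)\,dt
\]
is not identically zero, since its Fourier transform is $\chi(|\sigma|)$ times a nonzero entire function.
By compactness of $\cC$, its absolute value is at least $m_1$ at some $|t_0|\le L'$, where $m_1,L'>0$ do not depend on $z$.
Adding $\pi$ to every phase changes the sign of the forcing.
Hence one of the two phases $\theta^*+\Omega t_0$ and $\theta^*+\Omega t_0+(\pi,\dots,\pi)$, which we call $\theta$, satisfies
\[
\int_0^T\xi_\theta(t)\,\omega(\Phi^tz)\,dt\le-\tfrac12m_1\varepsilon,\qquad
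\xi_\theta=O(\varepsilon)\ \text{ on }[0,2T].
\]

For $0\le\sigma\le2T$, let $z_\sigma$ be the position at time $2T$ of the forced trajectory that is at $z$ at time $\sigma$.
The curve $\sigma\mapsto z_\sigma$ is $O(\varepsilon)$-close in $C^1$ to $\sigma\mapsto\Phi^{-\sigma}z$.
So $x$ increases strictly along it, and completes one turn at some $\sigma_*=T+O(\varepsilon)$.
Moreover,
\[
E(z_\sigma)=E(z)+\int_\sigma^{2T}\xi_\theta(t)\,\omega(\Phi^{t-\sigma}z)\,dt+O(\varepsilon^2),
\]
and therefore $E(z_{\sigma_*})-E(z_0)\ge m_1\varepsilon/2-O(\varepsilon^2)>0$.
The arc $\{z_\sigma:0<\sigma\le\sigma_*\}$ is thus the graph of a front with a single downward jump.
By $(*)$, applied with the phase $\theta+2T\Omega$, the trajectory through some $z_\sigma$ escapes.
Up to a shift of time, this is the trajectory of $z$ with initial phase $\theta+\sigma\Omega$.
This proves (b).
\end{proof}

\section{Critical Exponent of the Stability Region}
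\label{sec:critical}

The thresholds of the two preceding sections have the same exponent.

\begin{theorem}
\label{thm:main}
Consider \eqref{eq:swing} with $c_j=N^{-1/2-\gamma}$ for all $j$, so that $(\sum c_j^2)^{1/2}=N^{-\gamma}$.
Let $\cC\subset\inte\cW\setminus\{z_s\}$ be compact.
For all $\Omega\in[0,W]^N$ outside a set whose $\bbP$-measure tends to zero as $N\to\infty$,
\[
\cC\subset\cS\quad\text{if }\gamma>\tfrac32,\qquad\qquad
\cC\cap\cS=\emptyset\quad\text{if }\tfrac12<\gamma<\tfrac32.
\]
Consequently, $|\cS\cap\cW|/|\cW|$ tends in probability to $1$ in the first case and to $0$ in the second.
\end{theorem}

\begin{proof}
If $\gamma>3/2$, choose $s<1/2$ with $s(\gamma+1/2)>1$.
Then $\sum c_j^s\to0$, and Corollary~\ref{cor:stable} applies.

If $1/2<\gamma<3/2$, put $\ell=N^{-1}\log^2N$ and choose $0<\nu<3/2-\gamma$.
Then $Nc_j\to0$, and $c_j\ge\ell^{2-\nu}$ for large $N$.
Almost every $\Omega$ is rationally independent.
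The probability that $\Omega$ is not $\ell$-dense is at most $C\ell^{-1}\ee^{-N\ell/C}$, which tends to zero.
So Theorem~\ref{thm:escape} applies.

The last assertion follows by taking $|\cC|$ close to $|\cW|$.
\end{proof}

\begin{corollary}
The statement of Corollary~\ref{cor:stable}, and hence that of Theorem~\ref{thm:kam}, is false for every $s>1/2$.
\end{corollary}
\begin{proof}
Choose $\gamma\in(1/2,3/2)$ with $s(\gamma+1/2)>1$ in Theorem~\ref{thm:main}.
\end{proof}

\section{Example Studies}
\label{sec:examples}

\subsection{Almost Periodic Forcing with Power-Law Amplitudes}

Take $N=\infty$ and $c_j=\epsilon j^{-a}$ with $a>2$, and choose $s\in(1/a,1/2)$.
Let $\cC\subset\inte\cW$ be compact.
The exceptional set in Corollary~\ref{cor:stable} has measure tending to zero with $\epsilon$.
A ladder that dominates one forcing also dominates every smaller one.
Hence, for almost every frequency sequence, $\cC\subset\cS$ for all sufficiently small $\epsilon$.

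\subsection{Additive Forcing by the Modes of a Loop Power Grid}

The loop grid of \cite{SMH,SM} with $N_G$ generators has modal frequencies $\Omega_j=W\sin(\pi j/N_G)$.
Here $W=2\sqrt{b_{\rm int}}$ is determined by the coupling between neighbors, and we assume $W\ge\rho_0$.
Let $N_G$ be an odd prime, and take $1\le j\le N=(N_G-1)/2$.

These frequencies are a permutation of the numbers $W\sin(2\pi j/N_G)$.
They are rationally independent, because the primitive $N_G$-th roots of unity are.
They are also $(4W/N_G)$-dense.
For fixed $\nu>0$ and large $N_G$, Theorem~\ref{thm:escape} therefore applies to \eqref{eq:swing} with this explicit spectrum whenever $N^{-2+\nu}\le c\le\alpha/N$.
By part (a), the instability is present on the slice at every initial phase.

\subsection{Nonlinear Coupling to the Modes}

In the reduced model of \cite{SMH,SM} the modes enter nonlinearly, through
\[
f=-\frac b{N_G}\sum_{i=1}^{N_G}\Bigl[\cos\Bigl(\delta+\sum_je_{ij}c_j\cos\theta_j\Bigr)-\cos\delta\Bigr],\qquad
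|e_{ij}|\le\sqrt{2/N_G}.
\]
Let $\beta$ equal $|c_j|/\sqrt{2N_G}$ at the $j$-th unit vector and at its negative, and zero elsewhere.
Taylor expansion gives $|f_k|\le C\sum_{n\ge1}\beta^{*n}(k)$.
Hence $[f]_s\le C\sum_j(|c_j|/\sqrt{N_G})^s$ when this sum is small.
The proof of Corollary~\ref{cor:stable} then yields a stability region for this model, for most frequency vectors and uniformly in the number of modes.
This says nothing about the particular spectrum of the loop.

\section{Conclusions}
\label{sec:conclusions}

We considered the undamped swing equation under uniformly small additive forcing with $N$ equal amplitudes and typical frequencies in a band covering the natural frequencies.
Its stability region passes from almost all of the well to almost none of it when $(\sum c_j^2)^{1/2}$ crosses $N^{-3/2+o(1)}$.
The stable side rests on a KAM theorem that is uniform in the number of frequencies.
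The unstable side rests on a direct proof that overlapping resonances lead to loss of synchronism.

Several questions are not settled here.
We do not identify the factor $N^{o(1)}$, and we do not treat the range $\gamma\le1/2$, where the peak forcing is not small.
Theorem~\ref{thm:escape} excludes a fixed, arbitrarily small neighborhood of the operating point.
It gives no bound on the escape time or on the measure of the escaping states at a given phase.
For the nonlinearly coupled model we have proved only the stable side.

\appendix

\section{Proof of Lemma~\ref{lem:kam}}
\label{app:kam}

\emph{Norms.}
For $F=\sum F_k(I,\varphi)\ee^{\ii k\cdot\theta}$ put
\[
\|F\|_{m,r'}=16\sup_k\ \sup_{\bbD(r')}|F_k|/\mu_m(k),
\]
with $0/0=0$.
Let $\Pi$ be the projection onto the modes with $k\ne0$ and $d(k)\le\eta_m$.
Let $\langle F\rangle$ be the mean of $F_0$ over $\varphi$, and let $\cD=\rho\,\partial_\varphi+\Omega\cdot\partial_\theta$.
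We use four facts.

(a) By (L1), the norm is complete, submultiplicative, and bounds the supremum of $F$ for real $\theta$.
Cauchy's estimates hold for it, coefficient by coefficient.

(b) We have $\|F\|_{m+1,r'}\le\|F\|_{m,r'}$, and by (L2), $\|\Pi F\|_{m+1,r'}\le\lambda_m^{-1}\|F\|_{m,r'}$.

(c) If $\Pi F=0$ and $\langle F\rangle=0$, then $\cD X=F$ has a solution with $\|X\|_{m,r'}\le C\eta_m^{-1}\|F\|_{m,r'}$, which is real if $F$ is real.
With $\upsilon=k\cdot\Omega/\rho$, it is given by
\[
X_k(\varphi)=\frac{\int_0^{2\pi}\ee^{\ii\upsilon t}F_k(\varphi+t)\,dt}{\rho\,(\ee^{2\pi\ii\upsilon}-1)}\quad(d(k)>\eta_m),\qquad
X_0(\varphi)=\frac1{2\pi\rho}\int_0^{2\pi}tF_0(\varphi+t)\,dt.
\]
The bound follows from $\rho\,|\ee^{2\pi\ii\upsilon}-1|\ge4d(k)$.

(d) If $P$ and $P'$ have norms at most $\varsigma/4$ on $\bbD(r'-\varsigma)$, then Taylor's series and (a) give
\[
\|F(I+P,\varphi+P')-F\|_{m,r'-\varsigma}\le2\varsigma^{-1}\bigl(\|P\|+\|P'\|\bigr)\|F\|_{m,r'}.
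\]

\emph{Induction hypothesis.}
Put $r_m=r(1+2^{-m})/2$ and $h_2=h-h(0)-\rho I$.
At step $m$ the Hamiltonian is, up to a constant,
\[
H_m=\rho I+A(\varphi,\theta)+B(\varphi,\theta)I+Q(I,\varphi,\theta),\qquad Q=O(I^2),
\]
and in the norm $\|\cdot\|_{m,r_m}$ it satisfies
\begin{equation}
\|A\|\le\eta_m^{2+3\kappa},\qquad
\|B\|\le\eta_m^{1+3\kappa},\qquad
\|Q-h_2\|\le\eta_0^\kappa+\sum_{i<m}\eta_i^{2\kappa}.
\label{eq:ind}
\end{equation}
This holds for $m=0$, since $\|f\|_{0,r}\le16\eta_0^3$ and $2+3\kappa<3$.

Write $\eta=\eta_m$, and write $a_1\lesssim a_2$ for $a_1\le C2^{Cm}a_2$, where $C$ depends only on $h$ and $r$.
Each of the boundedly many derivatives and substitutions below uses up a fixed fraction of $r_m-r_{m+1}$.
For small $\eta_0$ we have
\begin{equation}
C2^{Cm}\eta_m^{\kappa^2}\le1\qquad\text{for all }m.
\label{eq:absorb}
\end{equation}

\emph{One step.}
Let $q=\partial_I^2Q|_{I=0}$.
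By \eqref{eq:ind}, $\|q\|\le C$ and $|\langle q\rangle|\ge|h''(0)|/2$.
Using (c), define in turn $X$, the real constant $I_*$, $w$, and $Y$ by
\begin{gather*}
\cD X=-(A-\langle A\rangle-\Pi A),\qquad
I_*=-\langle B+qX_\varphi\rangle/\langle q\rangle,\\
w=I_*+X_\varphi,\qquad
\cD Y=-(1-\Pi)(B+qw).
\end{gather*}
The choice of $I_*$ makes $\langle B+qw\rangle=0$.
In the norms with weight $\mu_m$,
\[
\|X\|,\ \|w\|\lesssim\eta^{1+3\kappa},\qquad \|Y\|,\ \|Y_\varphi\|\lesssim\eta^{3\kappa}.
\]
The generating function $(J+I_*)\varphi+X+JY$ defines the time-dependent canonical transformation
\[
I=w+(1+Y_\varphi)J,\qquad \phi=\varphi+Y.
\]
It is $C^1$ in time, since $\Omega\cdot\partial_\theta X=\cD X-\rho X_\varphi$ has finite norm, and likewise for $Y$.

In the mixed variables $(J,\varphi)$, the new Hamiltonian $H_m+\Omega\cdot\partial_\theta(X+JY)$ equals a constant plus $\rho J+\tilde A+\tilde BJ+\tilde Q$, where
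\begin{align*}
\tilde A&=\Pi A+Bw+Q(w),\\
\tilde B&=\Pi(B+qw)+\bigl(Q_I(w)-qw\bigr)+\bigl(B+Q_I(w)\bigr)Y_\varphi,
\end{align*}
and $\tilde Q$ is the part of $Q(J+w+JY_\varphi)$ of order at least two in $J$.
Both $Q(w)$ and $Q_I(w)-qw$ have norm at most $C\|w\|^2$.
Now pass to the weight $\mu_{m+1}$, and apply (b) to the terms containing $\Pi$.
Since $\lambda_m^{-1}=\eta^{2\kappa+4\kappa^2}$ and $4\kappa^2\le\kappa$,
\begin{align*}
\|\tilde A\|&\lesssim\eta^{2+5\kappa+4\kappa^2}+\eta^{2+6\kappa}\lesssim\eta^{\kappa^2}\eta_{m+1}^{2+3\kappa},\\
\|\tilde B\|&\lesssim\eta^{1+5\kappa+4\kappa^2}+\eta^{1+6\kappa}\lesssim\eta^{\kappa^2}\eta_{m+1}^{1+3\kappa}.
\end{align*}
By (d), $\|\tilde Q-Q\|\lesssim\eta^{3\kappa}$.

It remains to express $\varphi$ as $\phi+P(\phi,\theta)$.
By (d), applied to $Y$ and $Y_\varphi$, the map $P\mapsto-Y(\phi+P)$ is a contraction of the ball of radius $2\|Y\|$.
Its fixed point satisfies $\|P\|\lesssim\eta^{3\kappa}$.
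By (d) again, the substitution at most doubles the bounds on $\tilde A$ and $\tilde B$, and it changes $\tilde Q$ by $\lesssim\eta^{3\kappa}$.
With \eqref{eq:absorb}, this proves \eqref{eq:ind} for $m+1$.

\emph{Convergence.}
For each real $\theta$, the transformation $\Psi_m:(J,\phi)\mapsto(I,\varphi)$ maps $\bbD(r_{m+1})$ into $\bbD(r_m)$.
It is within $\eta_m^{2\kappa}$ of the identity in $C^1$.
The compositions $\Psi_0\circ\dots\circ\Psi_{m-1}$ therefore have uniformly bounded derivatives.
They converge uniformly on $\bbD(r/2)\times\bbT^N$ to a map within $\eta_0^\kappa$ of the identity in $C^1$.
Let $Z_m$ and $Z$ be the restrictions of these compositions and of their limit to $J=0$.

The curve $t\mapsto(0,\phi+\rho t)$ solves the equations of $H_m$ up to an error $O(\eta_m)$.
Hence $Z_m(\phi+\rho t,\theta+\Omega t)$ solves the equations of $H$ up to an error $O(\eta_m)$.
Passing to the limit in the integral form of the equations shows that $Z$ is an invariant torus. \qed

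\section{Proof of Lemma~\ref{lem:twist}}
\label{app:twist}

Let $\cW_0=\cW\setminus\inte D(E_0)$.
Call a vector field $Y$ \emph{normalized} if $dE(Y)=1$.
Then $[\vv,Y]$ is tangent to the energy levels, so $[\vv,Y]=a_Y\vv$ for some function $a_Y$.
For any function $g$ we have $a_{Y+g\vv}=a_Y+\vv g$.

In energy-angle variables on $\{E<E_u\}$, the field $Y_0=\partial_E$ has $a_{Y_0}=T'/T>0$.
Since normalized fields differ by multiples of $\vv$, each of them satisfies
\begin{equation}
\oint_{\Gamma_e}a_Y\,dt=T'(e).
\label{eq:Tprime}
\end{equation}
For the horizontal field $Y_h=\partial_\delta/V'$, direct computation gives $a_{Y_h}=-V''/(V')^2$.
This is positive for $\pi/2<\delta<\delta_u$ and tends to $+\infty$ at the saddle.

We now join these two fields.
Fix $\delta_1\in(\pi/2,\delta_u)$.
By a partition of unity, choose a normalized field $Y_1$ on $\cW_0\setminus\{z_u\}$ that equals $Y_h$ for $\delta\ge\delta_1$.
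Choose $\delta_2\in(\delta_1,\delta_u)$ so close to $\delta_u$ that $\int a_{Y_1}\,dt>0$ over the arc of the homoclinic loop in $\{\delta\le\delta_2\}$.
On this arc there is a positive function $\tilde a$ that agrees with $a_{Y_1}$ near both ends and has the same integral.
Thus $g=\int(\tilde a-a_{Y_1})\,dt$ can be taken to vanish near both ends.
Extend $g$ smoothly with support in $\{\delta<\delta_2\}$, and put $Y_2=Y_1+g\vv$.
Then $a_{Y_2}>0$ on the arc and on $\{\delta\ge\delta_2\}$.
By compactness, $a_{Y_2}>0$ at all energies close to $E_u$.

Let $Y=\vartheta(E)Y_2+(1-\vartheta(E))Y_0$, where the cutoff $\vartheta$ takes values in $[0,1]$, is supported at these energies, and equals one near $E_u$.
Since $\vv E=0$, the function $a_Y$ is the corresponding convex combination.
It is positive on $\cW_0\setminus\{z_u\}$ and tends to infinity at $z_u$, so it has a positive lower bound.
By \eqref{eq:Tprime}, $\inf T'>0$.

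Multiply $Y$ by a function that is positive off $z_u$ and equals $V'$ near $z_u$.
The resulting field equals $\partial_\delta$ near $z_u$, and it extends smoothly and without zeros to a neighborhood of $\cW_0$.
Its integral curves from $\Gamma_{E_0}$ cover $\cW_0$, increase $E$ strictly, and leave $\cW$ after a finite time that depends continuously on the starting point.
Continue them slightly beyond $\cW$, and rescale their parameter to $y\in[0,1]$.
Label them by a coordinate $x$ on $\Gamma_{E_0}$, oriented against the motion.
This gives (i).

By transversality, $\vv x<0$ on $\cW_0\setminus\{z_u\}$.
Since $Yx=0$, on this set
\[
Y(\vv x)=-[\vv,Y]x=-a_Y\,\vv x>0.
\]
Near $z_u$, the coordinate $x$ depends only on $\omega$, and $\vv x=-V'(\delta)\,x'(\omega)$.
The sign of $\vv x$ inside the well forces $x'(0)>0$.
So $\partial_\delta(\vv x)=-V''(\delta_u)\,x'(0)>0$ at $z_u$.
Thus $\partial_y\dot x>0$ on the compact set $\cW_0$, and also on $\cA$ if the continuation is short enough. \qed

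\section{Proof of Lemma~\ref{lem:pulse}}
\label{app:pulse}

Fix an integer $n$ with $n\nu/4\ge R+1$, and put $v(y)=(1,y,\dots,y^{n-1})$.
We use the maximum norm on $\bbC^n$.

\emph{Matching moments.}
We claim that there is an integer $K$, depending only on $n$, with the following property.
Suppose that a finite family of points $y_j\in[0,1]$ meets every open subinterval of length $1/(6K)$.
Then for each $|a|\le1$ there are phases $\theta_j$ with
\begin{equation}
\sum_j\ee^{\ii\theta_j}v(y_j)=a\,v(0).
\label{eq:moments}
\end{equation}

Order the points and group them into consecutive triples.
Give phase zero to the at most two points left over.
For $\zeta\in\bbC$ with $|\zeta|\le1/2$, the three unit complex numbers
\[
-1,\qquad \frac{1+\zeta}{|1+\zeta|}\exp\Bigl(\pm\ii\arccos\frac{|1+\zeta|}2\Bigr)
\]
depend continuously on $\zeta$ and have sum $\zeta$.
Assign a value $\zeta_J$ to each triple $J$, and let $y_J$ be its first point.
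The left side of \eqref{eq:moments} becomes
\[
\sum_J\zeta_J\,v(y_J)+\mathcal E(\zeta).
\]
The error $\mathcal E$ is continuous.
It satisfies $|\mathcal E|\le2n+2$, because $v$ is $n$-Lipschitz and the diameters of the triples have sum at most one.

Select $K$ triples, one with $y_J$ in each interval $((i-1)/K,i/K)$.
Let $\mathsf H=K^{-1}\sum v(y_J)v(y_J)^\top$, summed over the selected triples.
As $K\to\infty$, this matrix tends, uniformly in the points, to the invertible matrix $\int_0^1vv^\top dy$.
For $X\in\bbC^n$, set
\[
\zeta_J(X)=K^{-1}v(y_J)^\top\mathsf H^{-1}X
\]
on the selected triples, and $\zeta_J(X)=0$ on the others.
Then $\sum_J\zeta_J(X)v(y_J)=X$.
For large $K$ we have $|\zeta_J(X)|\le1/2$ on the ball $|X|\le2n+3$.
The continuous map $X\mapsto a\,v(0)-\mathcal E(\zeta(X))$ sends this ball into itself.
By Brouwer's theorem it has a fixed point, and this point gives \eqref{eq:moments}.

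\emph{Assembling the pulse.}
Divide $[0,W]$ into cells $[ig,(i+1)g)$ of equal length $g\in[6K\ell,12K\ell]$, the last cell being closed.
In the $i$-th cell, apply \eqref{eq:moments} to the points $y_j=\Omega_j/g-i$, with
\[
a=a_i=\frac{\varepsilon g}{c}\,\chi(ig).
\]
This is allowed, since $|a_i|\le12K\ell^{\nu/2}\le1$.
Let $\theta^*$ be the resulting phase vector.
Taylor's formula for $\ee^{\ii gty}$ and the Poisson summation formula give, for $|t|\le\tau$,
\[
\xi_{\theta^*}(t)
=\varepsilon g\sum_i\chi(ig)\cos(igt)+O\bigl(cN(g\tau)^n\bigr)
=\varepsilon\sum_{m\in\bbZ}\psi\Bigl(t+\frac{2\pi m}g\Bigr)+O(\ell^{R+1}).
\]
Since $\tau\le1/g$ and $\psi$ is a Schwartz function, the terms with $m\ne0$ contribute $O(\ell^{R+1})$.
For small $\ell$ the total error is at most $\ell^R$. \qed

\end{document}
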